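\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\def\ab{\mathbf a}\def\bb{\mathbf b}\def\cb{\mathbf c}\def\db{\mathbf d}
\def\gb{\mathbf g}\def\hb{\mathbf h}\def\jb{\mathbf j}\def\yb{\mathbf y}\def\zb{\mathbf z}
\def\Bb{\mathbf B}\def\Vb{\mathbf V}\def\oneb{\mathbf 1}
\def\betab{\boldsymbol\beta}
\def\E{\mathbb E}\def\R{\mathbb R}
\def\Var{\operatorname{Var}}\def\Inf{\operatorname{Inf}}\def\clip{\operatorname{clip}}
\def\mP{\textsf{P}}\def\mRPT{\textsf{P-RPT}}\def\mSDP{\textsf{P-SDP}}

\title{A Two-Thirds Law for Logit-Based Product Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logit-based product design, a firm chooses binary attributes so as to maximize a weighted sum of logit purchase probabilities. We ask what market share can be secured in polynomial time when the optimal share is at least $s$ and no customer's utility varies by more than $\Delta$ across products. For every fixed $s\in(0,1)$, the answer is $\exp(-\Theta(\Delta^{2/3}))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More precisely, the exponent is $(\Delta^2(1-s)^2/s)^{1/3}$ up to absolute constants, over nearly the whole range of $s$. When the optimal share is $1-1/\Delta$, the answer is instead $\Theta(1/\log\Delta)$. A single algorithm attains both rates. It adds semidefinite constraints to the perspective formulation of Akchen and Mi\v{s}i\'c and rounds the result. The matching hardness results are reductions from 2-to-1 games.
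\end{abstract}

\section{Introduction}

Suppose that a firm is about to launch one product, and that some combination of attributes would win 90\% of the market. The firm knows the preferences of every customer, but it cannot enumerate the combinations. Can it at least find a product that wins 10\%?

We study this question for the logit-based share-of-choice product design (SOCPD) problem of Akchen and Mi\v{s}i\'c (2021). They prove that with $n$ attributes the problem is NP-hard to approximate within a factor $O(1/n^{1-\epsilon})$. That bound does not assume a large optimal share, and its proof uses utilities that grow with $n$. In the instances that they build from conjoint data, by contrast, the optimal share lies between 51\% and 87\%, and the estimation procedure caps or shrinks the partworths. One may hope that a large optimal share and moderate utilities make the problem easier.

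To measure how much they help, let $s$ be a lower bound on the optimal share, and let $\Delta$ bound the difference in utility between any customer's best and worst products. Every product then has share at least $se^{-\Delta}$. On the other side, the reductions of Akchen and Mi\v{s}i\'c produce instances on which a share of order $1/\Delta$ is easy to find. We show that the best attainable share is governed by the quantity
\begin{equation}
\Psi(s,\Delta)=\left(\frac{\Delta^2(1-s)^2}{s}\right)^{1/3}. \label{eq:Psi}
\end{equation}

Our contributions are as follows.
\begin{enumerate}
\item We introduce a convex relaxation, \mSDP, and a rounding algorithm that obtains expected share $\Omega(se^{-6\Psi}/\log(\Delta+2))$, for any number of attributes and customer types. We also show that the relaxations of the three exponential cone formulations of Akchen and Mi\v{s}i\'c do not support such a guarantee.
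\item We prove that it is NP-hard to obtain more than $e^{-c\Psi}$, for an absolute constant $c>0$, whenever $1/\Delta\le s\le 1-C(\log\Delta)^3/\Delta$. Thus, even if the optimal share is 99\%, the share that can be guaranteed falls faster than every power of $\Delta$.
\item We prove that it is NP-hard to obtain more than $O(1/\log\Delta)$ even when the optimal share is $1-e^{-\sqrt\Delta}$. The logarithmic factor in our guarantee is therefore also necessary.
\end{enumerate}

Section~\ref{sec:lit} discusses related work. Section~\ref{sec:model} defines the problem and states the hardness results. Section~\ref{sec:sdp} develops the relaxation and the algorithm, and combines the bounds. Section~\ref{sec:conc} concludes. The proofs are in the electronic companion that follows the references.

\section{Literature Review}\label{sec:lit}

Three streams of research bear on our results.

\paragraph{Product design:} Kohli and Krishnamurti (1989) study the complexity of product design under first-choice behavior. Udell and Boyd (2013) give a branch-and-bound method for maximizing a sum of sigmoids of continuous variables. The closest work is that of Akchen and Mi\v{s}i\'c (2021). Their approximation algorithm takes time exponential in the number of customer types. Their geometric mean heuristic solves an NP-hard problem, and its guarantee can be exponentially small in $\Delta$. Our relaxation is their formulation \mP{} together with moment matrix constraints. Such constraints are standard (Lov\'asz and Schrijver 1991), and Zhen et al.\ (2021) combine them with perspective constraints.

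\paragraph{Linear inequalities and constraint satisfaction:} As utilities grow, SOCPD becomes the problem of satisfying as many linear inequalities as possible with binary variables, which is as hard to approximate as independent set (Amaldi and Kann 1995). With real variables, about half of the inequalities can always be satisfied, and doing better is hard even for almost feasible systems (Guruswami and Raghavendra 2009). Cheraghchi et al.\ (2012) study fixed homogeneous threshold predicates. For any finite family of payoffs of bounded arity, Raghavendra (2008) shows that a semidefinite relaxation is optimal under the Unique Games Conjecture, a proof of which has recently been announced (OpenAI 2026a). His theorem does not evaluate the optimal guarantee, which is our aim here. Our theorems use neither result. We know of no earlier determination of this guarantee in terms of $s$ and $\Delta$.

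\paragraph{Rounding and hardness techniques:} Rounding by clipping a Gaussian projection appears in Feige and Langberg (2006) and Charikar and Wirth (2004). Charikar et al.\ (2009) analyze a rounding through the rare event that the Gaussian points toward a given constraint. Working with the binary digits of a fractional point is familiar from discrepancy theory (Lov\'asz et al.\ 1986). Our reductions follow the dictatorship test method of Khot et al.\ (2007), with the invariance principle of Mossel et al.\ (2010). The idea of replacing Unique Games by 2-to-1 games at the price of a factor of one half comes from Bhangale and Khot (2022). Our Gaussian estimate uses the log-semiconvexity of smoothed functions, as in Eldan and Lee (2018), and the thin lower tails of convex functions, as in Paouris and Valettas (2018). What we add is the analysis of clipping that gives \eqref{eq:Psi}, and two tests that match the resulting guarantee.

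\section{Model}\label{sec:model}

\subsection{Problem definition}

A product is a vector $\ab\in\{0,1\}^n$. Customer type $k\in[K]=\{1,\dots,K\}$ has weight $\lambda_k\ge0$, with $\sum_k\lambda_k=1$, and utility $u_k(\ab)=\beta_{k,0}+\betab_k^\top\ab$. All data are rational. With $\sigma(u)=e^u/(1+e^u)$, the problem is
\[
F^*=\max_{\ab\in\{0,1\}^n}F(\ab),\qquad F(\ab)=\sum_{k=1}^K\lambda_k\,\sigma(u_k(\ab)).
\]
As in the complexity results of Akchen and Mi\v{s}i\'c, there are no side constraints. We use the same formulas for fractional products $\ab\in[0,1]^n$.

The \emph{utility range} of an instance is $\max_k\sum_{i=1}^n|\beta_{k,i}|$. It places no restriction on the intercepts. For rational $s\in(0,1)$ and $\Delta>0$, consider the instances with $F^*\ge s$ and utility range at most $\Delta$. We define $\alpha(s,\Delta)$ as the supremum of the expected shares that randomized polynomial-time algorithms can guarantee on all of these instances. Logarithms are natural unless a base is shown.

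\subsection{Complexity}

Our main hardness result covers all but the extreme values of $s$.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ with the following property. Fix rationals $\Delta\ge C$ and $s$ with $1/\Delta\le s\le1-C(\log\Delta)^3/\Delta$. For instances of utility range at most $\Delta$, it is NP-hard to distinguish between
\begin{enumerate}
\item[(i)] $F^*\ge s$, and
\item[(ii)] $F(\ab)\le\exp(-\Psi(s,\Delta)/4000)$ for every $\ab\in[0,1]^n$.
\end{enumerate}
\end{theorem}

In the reduction, the attributes encode nonnegative functions. A customer inspects one function at three nearby, equally spaced points, and is likely to buy only if the middle value is well above the geometric mean of the outer two. The intended solution is a linear function that vanishes at one of the outer points, so it passes this test. A function with no influential coordinate behaves like a nonnegative function smoothed by Gaussian noise. Its logarithm cannot be very concave, so it rarely passes.

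Because (ii) covers fractional products, the theorem also holds for continuous attributes. For the same reason, we may split each attribute into many copies that share its partworths equally. Capping the individual partworths therefore does not help.

As $s$ approaches one, $\Psi(s,\Delta)$ vanishes and a different obstacle takes over.

\begin{theorem}\label{thm:log}
Fix a sufficiently large rational $\Delta$. For instances of utility range at most $\Delta$, it is NP-hard to distinguish between $F^*\ge1-e^{-\sqrt\Delta}$ and $F^*\le3/\lfloor(\log_2\Delta)/25\rfloor$.
\end{theorem}

Here the customers come in groups of size $\Theta(\log\Delta)$. In the second case, a binary product can please only one member of a typical group.

\section{A Semidefinite Strengthening of Formulation \mP}\label{sec:sdp}

\subsection{Formulation \mSDP}

Let $x_k$ represent the purchase probability of type $k$, let $\yb_k$ represent $x_k\ab$, and let the symmetric matrix $\Bb$ represent $\ab\ab^\top$. Formulation \mSDP{} maximizes $\sum_k\lambda_kx_k$ subject to the following constraints, for all $k$ and $i$:
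\begin{subequations}
\begin{align}
&x_k+x_k\exp\bigl(-(\beta_{k,0}x_k+\betab_k^\top\yb_k)/x_k\bigr)\le1,\label{eq:persp}\\
&0\le y_{k,i}\le x_k,\qquad 0\le a_i-y_{k,i}\le1-x_k,\label{eq:mc}\\
&B_{i,i}=a_i,\qquad
\begin{pmatrix}1&\ab^\top&x_k\\ \ab&\Bb&\yb_k\\ x_k&\yb_k^\top&x_k\end{pmatrix}\succeq0.\label{eq:psd}
\end{align}
\end{subequations}
The left side of \eqref{eq:persp} is read as zero when $x_k=0$. Constraints \eqref{eq:persp} and \eqref{eq:mc} are the continuous relaxation of \mP. For an actual product, the matrix in \eqref{eq:psd} is the second moment matrix of the constant 1, the attributes and the purchase indicator. Hence \mSDP{} is a convex program whose value is at least $F^*$.

\subsection{Rounding}

Let the utility range be at most $\Delta$, and take a feasible solution with value $Z>0$. Constraint \eqref{eq:persp} implies $Z<1$. Write $\clip$ for coordinatewise projection onto $[0,1]$, and let $m=\lceil\log_2(\Delta+2)\rceil$. The algorithm has four steps.
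\begin{enumerate}
\item Factor $\Bb-\ab\ab^\top=\Vb\Vb^\top$, and set $\eta=\bigl(\sqrt{1-Z}/(Z\Delta)\bigr)^{1/3}$.
\item Draw a standard Gaussian vector $\gb$, and set $\tilde\ab=\clip(\ab+\eta\Vb\gb)$.
\item Write each integer $\lfloor(2^m-1)\tilde a_i\rfloor$ in binary as $\sum_{j=0}^{m-1}2^ja^{(j)}_i$.
\item Return the best of the products $\ab^{(0)},\dots,\ab^{(m-1)}$.
\end{enumerate}

\begin{theorem}\label{thm:alg}
The product returned has expected share at least $Z\exp(-6\Psi(Z,\Delta))/(16e^3m)$.
\end{theorem}

The exponent results from two competing losses. Type $k$ would buy the fractional product $\yb_k/x_k$ with probability at least $x_k$. Step 2 moves there, up to ordinary Gaussian noise, with probability roughly $\exp(-(1-x_k)/(x_k\eta^2))$. Clipping that noise costs roughly $\Delta\eta\sqrt{1-x_k}$ units of utility. Our choice of $\eta$ balances the two.

Constraint \eqref{eq:psd} cannot simply be dropped. Among the exponential cone formulations of Akchen and Mi\v{s}i\'c, the strongest is \mRPT, and for it the exponent is linear in $\Delta$.

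\begin{proposition}\label{prop:gap}
Let $s\in(0,1)$ and $\Delta>0$ satisfy $\sigma(\Delta(1-s)/8)>\sqrt s$. There is an instance of utility range $\Delta$ on which the continuous relaxation of \mRPT{} has value at least $s$, while $F^*\le e^{-\Delta(1-s)/8}$.
\end{proposition}

\subsection{The best attainable share}

The three theorems combine as follows. All implied constants are absolute.

\begin{corollary}\label{cor}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For a sufficiently large absolute constant $C$ and all $\Delta\ge C$,
\[
\alpha(s,\Delta)=\begin{cases}
s\,e^{-\Theta(\Delta)}&\text{if } s\le1/\Delta,\\[2pt]
\exp\bigl(-\Theta(\Delta^{2/3}(1-s)^{2/3}s^{-1/3})\bigr)&\text{if } 1/\Delta\le s\le1-C(\log\Delta)^3/\Delta,\\[2pt]
\Theta(1/\log\Delta)&\text{if } 1-1/\Delta\le s\le1-e^{-\sqrt\Delta}.
\end{cases}
\]
\end{corollary}

\section{Conclusions}\label{sec:conc}

A large optimal share does make logit-based product design easier, but only to a limited extent. A constant optimal share lowers the exponent of the loss from $\Delta$ to $\Delta^{2/3}$, and a logarithmic loss remains when almost the whole market can be won. These are worst-case statements, and we have not tested the algorithm numerically.

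Several questions remain open. We have not determined the constant in the exponent. Corollary~\ref{cor} omits the window $1/\Delta<1-s<C(\log\Delta)^3/\Delta$, where the two rates meet, and the range $1-s<e^{-\sqrt\Delta}$. It would also be useful to know which side constraints on the product can be handled at the same rates.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Akchen \.I, Mi\v{s}i\'c VV (2021) Exact logit-based product design. arXiv:2106.15084.

Amaldi E, Kann V (1995) The complexity and approximability of finding maximum feasible subsystems of linear relations. \emph{Theoret. Comput. Sci.} 147.

Barak B, Kothari PK, Steurer D (2018) Small-set expansion in shortcode graph and the 2-to-2 conjecture. arXiv:1804.08662.

Bhangale A, Khot S (2022) UG-hardness to NP-hardness by losing half. \emph{Theory Comput.} 18(5).

Charikar M, Makarychev K, Makarychev Y (2009) Near-optimal algorithms for maximum constraint satisfaction problems. \emph{ACM Trans. Algorithms} 5.

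Charikar M, Wirth A (2004) Maximizing quadratic programs: Extending Grothendieck's inequality. \emph{FOCS}.

Cheraghchi M, H{\aa}stad J, Isaksson M, Svensson O (2012) Approximating linear threshold predicates. \emph{ACM Trans. Comput. Theory} 4.

Dinur I, Khot S, Kindler G, Minzer D, Safra M (2018) Towards a proof of the 2-to-1 games conjecture? \emph{STOC}.

Eldan R, Lee JR (2018) Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.} 167.

Feige U, Langberg M (2006) The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms} 60.

Guruswami V, Raghavendra P (2009) Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39.

Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37.

Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198.

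Kohli R, Krishnamurti R (1989) Optimal product design using conjoint analysis: Computational complexity and algorithms. \emph{Eur. J. Oper. Res.} 40.

Lov\'asz L, Schrijver A (1991) Cones of matrices and set-functions and 0--1 optimization. \emph{SIAM J. Optim.} 1.

Lov\'asz L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. \emph{Eur. J. Combin.} 7.

Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: Invariance and optimality. \emph{Ann. of Math.} 171.

O'Donnell R (2014) \emph{Analysis of Boolean Functions}. Cambridge University Press.

OpenAI (2026a) The Unique Games Theorem. Preprint, github.com/openai/math.

OpenAI (2026b) Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math.

Paouris G, Valettas P (2018) A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46.

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? \emph{STOC}.

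Udell M, Boyd S (2013) Maximizing a sum of sigmoids. Working paper.

Zhen J, de Moor D, den Hertog D (2021) An extension of the reformulation-linearization technique to nonlinear optimization. Working paper.
\par}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large Electronic Companion\end{center}

Throughout, $\gb,\gb',\gb''$ are independent standard Gaussian vectors, and $\|\cdot\|$ is the Euclidean norm.

\section{Auxiliary results}

\subsection{Results from the literature}

A \emph{2-to-1 game} with parameter $L$ consists of finite sets $\mathcal V,\mathcal W$ and a rational probability distribution on constraints $(v,w,\pi)$. Here $v\in\mathcal V$, $w\in\mathcal W$, and $\pi:[2L]\to[L]$ has all fibers of size two. A labeling gives each $v$ a label in $[L]$ and each $w$ a label in $[2L]$. It satisfies a constraint if $\pi$ maps the label of $w$ to the label of $v$. The value of the game is the largest probability, over labelings, of satisfying a random constraint.

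\begin{fact}[Dinur et al.\ 2018, Barak et al.\ 2018, Khot et al.\ 2023]\label{fact:games}
For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.
\end{fact}

\begin{fact}[Mossel et al.\ 2010]\label{fact:inv}
Let $\chi_1,\dots,\chi_D$ be orthonormal mean-zero random variables on a finite probability space. Fix $\theta\in(0,1)$, $\delta>0$ and a Lipschitz function $\psi:\R\to\R$. There is a $\tau'>0$ such that the following holds for every $L$. Let
\[
Q=\sum_{\jb\in\{0,\dots,D\}^L}c_{\jb}\prod_{r=1}^L t_{r,j_r},\qquad t_{r,0}=1,
\]
and let $|\jb|$ count the nonzero entries of $\jb$. Suppose that $\sum_{\jb}\theta^{-2|\jb|}c_{\jb}^2\le16$ and that $\sum_{\jb:j_r\ne0}c_{\jb}^2\le\tau'$ for every $r$. Let the rows $(t_{r,1},\dots,t_{r,D})$ be independent copies of $(\chi_1,\dots,\chi_D)$. Then $\E\psi(Q)$ changes by at most $\delta$ when the rows are replaced by independent standard Gaussian vectors.
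\end{fact}

This is the usual smoothed form of the invariance principle in their Section 3. It follows from the version for bounded degree and smooth $\psi$ by discarding the terms of high degree and mollifying $\psi$. We also use two classical Gaussian inequalities (see O'Donnell 2014, Chapter 11), which we state where they are needed.

\subsection{Encoding a game in the attributes}

Fix $p\in(0,1)$. We identify $f:\{0,1\}^L\to[0,1]$ with its multilinear extension
\[
f(\zb)=\sum_{S\subseteq[L]}\hat f(S)\prod_{r\in S}\frac{z_r-p}{\sqrt{p(1-p)}},\qquad \zb\in\R^L .
\]
For $\zb\in[0,1]^L$, this is the mean of $f$ at independent bits with means $z_r$. Let $\Inf_r^{\le D}(f)=\sum_{S\ni r,\,|S|\le D}\hat f(S)^2$. Each of these influences is at most 1, and their sum over $r$ is at most $D$. We call $f$ \emph{$\tau$-regular} if $\Inf_r^{\le1/\tau}(f)\le\tau$ for all $r$.

\begin{lemma}\label{lem:tables}
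Fix rationals $p,\tau\in(0,1)$. There are an integer $L$ and a polynomial-time reduction with the following output. Given a 3SAT formula, it produces an integer $n$, a distribution on a finite set $\mathcal V$, and for each $v\in\mathcal V$ and $\zb\in\{0,1\}^L$ a rational convex combination $f_v(\zb)$ of variables $a_1,\dots,a_n$. Moreover:
\begin{itemize}
\item If the formula is satisfiable, there is an $\ab\in\{0,1\}^n$ for which, with probability at least $1-\tau$ over $v$, some $r=r(v)$ satisfies
\begin{equation}
|f_v(\zb)-z_r/2|\le\tau\quad\text{for all }\zb\in[0,1]^L.\label{eq:dict}
\end{equation}
\item Otherwise, for every $\ab\in[0,1]^n$, the function $f_v$ is $\tau$-regular with probability at least $1-\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:games} with $\delta=\tau^4/32$, and give $\mathcal V$ its marginal distribution. Create a variable $a_w(\zeta)$ for each $w\in\mathcal W$ and $\zeta\in\{0,1\}^{2L}$.

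For a constraint $\mathfrak e=(v,w,\pi)$, draw $\zeta$ with independent bits of mean $p/2$. Set $z_r=1$ if $\zeta$ is nonzero on $\pi^{-1}(r)$. Otherwise set $z_r=1$ with probability $(p/2)^2/(1-p/2)^2$, independently of everything else. The bits $z_r$ are independent with mean $p$, and $\E[\zeta_j\mid\zb]=z_{\pi(j)}/2$. Define
\[
f_{\mathfrak e}(\zb)=\E[a_w(\zeta)\mid\zb],\qquad f_v=\E[f_{\mathfrak e}\mid v].
\]

Suppose that a labeling has value at least $1-\delta$. Let $a_w(\zeta)$ be the bit of $\zeta$ at the label of $w$, and let $r$ be the label of $v$. Then $f_{\mathfrak e}(\zb)=z_r/2$ for every satisfied constraint. By Markov's inequality, with probability at least $1-\tau$ over $v$, the violated constraints at $v$ have conditional probability at most $\tau$. This gives \eqref{eq:dict}.

Conversely, fix $\ab\in[0,1]^n$, and expand each $a_w$ in the basis for mean $p/2$. The fibers of $\pi$ are independent. Conditioning on $\zb$ therefore sends the basis function of a set $T\subseteq[2L]$ to a multiple of the basis function of $\pi(T)$. Since conditioning contracts the $L^2$ norm, $\hat f_{\mathfrak e}(S)^2\le\sum_{T:\pi(T)=S}\hat a_w(T)^2$. Hence
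\[
\Inf_r^{\le1/\tau}(f_{\mathfrak e})\le\sum_{j\in\pi^{-1}(r)}\Inf_j^{\le2/\tau}(a_w).
\]
Give $w$ the list of all $j$ with $\Inf_j^{\le2/\tau}(a_w)\ge\tau/4$. It has at most $8/\tau^2$ entries. If $f_v$ is not $\tau$-regular, label $v$ by an $r$ with $\Inf_r^{\le1/\tau}(f_v)>\tau$. By convexity, at least a $\tau/2$ fraction of the constraints at $v$ have $\Inf_r^{\le1/\tau}(f_{\mathfrak e})\ge\tau/2$. For each of them, the list of $w$ meets $\pi^{-1}(r)$. Label each $w$ by a random entry of its list, and assign all remaining labels arbitrarily. If irregular vertices had probability above $\tau$, this labeling would have expected value at least $\tau\cdot(\tau/2)\cdot(\tau^2/8)>\delta$, so the formula would be satisfiable.
\end{proof}

\subsection{A three-point inequality in Gaussian space}

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $\phi:\R^L\to[0,1]$ be measurable with $q=\E\phi(\gb)>0$. Let $\rho>0$ satisfy $\rho\log(e/q)\le c_0$, and put $U(\zb)=\E\phi(\rho\zb+\sqrt{1-\rho^2}\,\gb)$. Then
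\[
\Pr\bigl[U(\gb')U(-\gb')<q^2/2\bigr]\le e^{-1/(8\rho^2)}.
\]
\end{lemma}

\begin{proof}
The function $U$ is smooth and positive. Put $H(\zb)=\log(U(\zb)U(-\zb)/q^2)$, $\ell=\log(e/q)\ge1$ and $\kappa=\rho^2\ell\le c_0^2$. All implied constants below are absolute.

\textbf{Step 1: $H$ is almost flat on half of the space.} Let $W_j$ be the squared norm of the degree-$j$ Hermite component of $\phi$. Hypercontractivity states that $\sum_jt^jW_j\le(\E\phi^{1+t})^{2/(1+t)}$ for $t\in[0,1]$. With $t=1/\ell$, it gives
\[
\sum_j\ell^{-j}W_j\le q^{2-2/\ell}\le e^2q^2 .
\]
The degree-$j$ component of $U$ is $\rho^j$ times that of $\phi$, and $\rho^{2j}=\kappa^j\ell^{-j}$. Therefore
\begin{gather*}
\E(U(\gb)-q)^2\le\E\|\nabla U(\gb)\|^2=\sum_{j\ge1}j\rho^{2j}W_j\le e^2q^2\kappa,\\
\E\|(\nabla U)(\gb)-(\nabla U)(-\gb)\|^2=4\sum_{j\text{ even}}j\rho^{2j}W_j\le8e^2q^2\kappa^2 .
\end{gather*}
By Markov's inequality, there is a set $A$ of Gaussian measure at least $1/2$ on which
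\[
|U(\pm\zb)-q|\le8q\sqrt\kappa,\quad\|(\nabla U)(-\zb)\|\le8q\sqrt\kappa,\quad\|(\nabla U)(\zb)-(\nabla U)(-\zb)\|\le24q\kappa .
\]
For small $c_0$ and $\zb\in A$, we get $|H(\zb)|=O(\sqrt\kappa)$. We also get $\|\nabla H(\zb)\|=O(\kappa)$, because
\[
\nabla H(\zb)=\frac{(\nabla U)(\zb)-(\nabla U)(-\zb)}{U(\zb)}+(\nabla U)(-\zb)\left(\frac1{U(\zb)}-\frac1{U(-\zb)}\right).
\]

\textbf{Step 2: $H$ cannot fall quickly.} Writing out the Gaussian density shows that
\[
U(\zb)\exp\bigl(\rho^2\|\zb\|^2/(2(1-\rho^2))\bigr)
\]
is the Laplace transform of a nonnegative measure, so it is log-convex. Thus $H(\zb)+\rho^2\|\zb\|^2/(1-\rho^2)$ is convex. For $\zb\in A$ and $\|\hb\|\le1/(2\rho)$, it follows that
\[
H(\zb+\hb)\ge H(\zb)-\frac{\|\nabla H(\zb)\|}{2\rho}-\frac1{4(1-\rho^2)}\ge-O(c_0)-\frac13\ge-\log2,
\]
provided that $c_0$ is small enough. By Gaussian isoperimetry, the points at distance more than $R$ from a set of measure at least $1/2$ have measure at most $e^{-R^2/2}$. Taking $R=1/(2\rho)$ completes the proof.
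\end{proof}

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}

Write $\Psi=\Psi(s,\Delta)$. The hypotheses give $C^{2/3}(\log\Delta)^2\le\Psi\le\Delta$. Choose a rational $\gamma$ with $\Psi/(60\Delta)\le\gamma\le\Psi/(30\Delta)$. Then
\begin{equation}
\gamma\le\frac1{30},\qquad\frac{s\gamma^2}{(1-s)^2}\le\frac1{900\Psi},\qquad\frac{\Delta\gamma}{64}\ge\frac{\Psi}{3840}.\label{eq:gamma}
\end{equation}

\textbf{Step 1: The three points.} Let $t=2s/(1+s)$ and $\varepsilon=1-t$. Define a random pair $(b,d)$ by the following table.
\[
\begin{array}{c|ccc}
\text{probability}&t&\varepsilon/2&\varepsilon/2\\\hline
b&\gamma&1/3&2/3\\
d&\gamma&-2t\gamma(2-3\gamma)/\varepsilon&2t\gamma(1-3\gamma)/\varepsilon
\end{array}
\]
Direct calculation gives $\E d=\E[bd]=0$. In the last two columns, \eqref{eq:gamma} gives $|d|\le4t\gamma/\varepsilon=8s\gamma/(1-s)\le1/3$. Thus $b$ and $b\pm d$ always lie in $[0,1]$. Put
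\[
p=\E b,\qquad\nu=\E[b(1-b)]=p(1-p)-\Var b,\qquad\rho^2=\frac{2\Var d}{\nu},\qquad\theta^2=\frac{\Var b+\nu/2}{p(1-p)} .
\]
We have $\nu\ge2\varepsilon/9$, so $\theta<1$. Also, $\Var d\le t\gamma^2+10t^2\gamma^2/\varepsilon\le10t\gamma^2/\varepsilon$. Hence
\begin{equation}
\rho^2\le\frac{90t\gamma^2}{\varepsilon^2}\le\frac{360s\gamma^2}{(1-s)^2}\le\frac1\Psi.\label{eq:rho}
\end{equation}

\textbf{Step 2: The instance.} Apply Lemma~\ref{lem:tables} with this $p$ and with a small $\tau$ that depends only on $s$ and $\Delta$. A customer type is a triple $(v,\bb,\db)$. It is drawn by sampling $v$ and, independently, $L$ independent copies $(b_r,d_r)$ of $(b,d)$. Its weight is its probability. Its utility is
\[
\frac\Delta4\left(X-\frac\gamma8\right),\qquad\text{where } X=f_v(\bb)-\tfrac14f_v(\bb+\db)-2f_v(\bb-\db).
\]
Each of the three values of $f_v$ is a convex combination of attributes. The utility is therefore affine in $\ab$, with range at most $13\Delta/16$. There are $3^L|\mathcal V|$ types, so the construction takes polynomial time.

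\textbf{Step 3: A satisfiable formula gives (i).} Use the product from Lemma~\ref{lem:tables}. With probability at least $(1-\tau)t$, inequality \eqref{eq:dict} holds and $b_r=d_r=\gamma$. In that event, $X\ge\gamma/2-\gamma/4-13\tau/4\ge3\gamma/16$ for small $\tau$, so the utility is at least $\Delta\gamma/64$. For large $C$ and small $\tau$, we have $\tau+e^{-\Psi/3840}\le1/(2\Delta)\le(1-s)/2$. Therefore
\[
F^*\ge t\bigl(1-\tau-e^{-\Psi/3840}\bigr)\ge t(1+s)/2=s .
\]

\textbf{Step 4: Regular functions rarely pass the test.} Fix a $\tau$-regular $f=f_v$. Below, $o(1)$ denotes a quantity that tends to zero with $\tau$, for fixed $s$ and $\Delta$, uniformly in $L$ and $f$. We claim that
\begin{equation}
\Pr[X\ge\gamma/16]\le e^{-\Psi/8}+o(1).\label{eq:sound}
\end{equation}

The variables $(b-p)/\sqrt{\Var b}$ and $d/\sqrt{\Var d}$ are orthonormal with mean zero. Each of $b-p$ and $b\pm d-p$ is a linear combination of them, with variance at most $\theta^2p(1-p)$ because $\rho\le1$. Expand $f(\bb)$ or $f(\bb\pm\db)$ in the copies of these two variables. The coefficients with support $S$ have sum of squares at most $\theta^{2|S|}\hat f(S)^2$. Those that involve a given coordinate have sum of squares at most $\tau+\theta^{2/\tau}$. So Fact~\ref{fact:inv} applies to $X$. For any fixed Lipschitz $\psi$, it gives $\E\psi(X)=\E\psi(\tilde X)+o(1)$, where
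\[
\tilde X=f(\zb_\gb)-\tfrac14f\bigl(\zb_\gb+\sqrt{\Var d}\,\gb'\bigr)-2f\bigl(\zb_\gb-\sqrt{\Var d}\,\gb'\bigr),\qquad\zb_\gb=p\oneb+\sqrt{\Var b}\,\gb .
\]

Next let $Q_\gb(\gb'')=f(\zb_\gb+\sqrt{\nu/2}\,\gb'')$. The argument of $f$ has independent Gaussian coordinates with mean $p$ and variance $\theta^2p(1-p)$. Thus $Q_\gb(\gb'')$ is distributed as the Gaussian version of the polynomial $f(p\oneb+\theta(\zb-p\oneb))$, where $\zb$ has independent bits of mean $p$. On such bits, that polynomial takes values in $[0,1]$. Apply Fact~\ref{fact:inv} with $\psi$ equal to the distance to $[0,1]$. With $\phi_\gb=\clip Q_\gb$, we obtain
\begin{equation}
\E|Q_\gb(\gb'')-\phi_\gb(\gb'')|=o(1).\label{eq:clip}
\end{equation}

For fixed $\gb$, let $q_\gb$ and $U_\gb$ be the mean and the smoothing of $\phi_\gb$ as in Lemma~\ref{lem:gauss}, and put
\[
X^\circ=q_\gb-\tfrac14U_\gb(\gb')-2U_\gb(-\gb').
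\]
Since $f$ is multilinear and $\rho\sqrt{\nu/2}=\sqrt{\Var d}$,
\[
\E_{\gb''}Q_\gb(\gb'')=f(\zb_\gb),\qquad\E_{\gb''}Q_\gb\bigl(\pm\rho\gb'+\sqrt{1-\rho^2}\,\gb''\bigr)=f\bigl(\zb_\gb\pm\sqrt{\Var d}\,\gb'\bigr).
\]
Hence \eqref{eq:clip} implies $\E|\tilde X-X^\circ|=o(1)$.

Now condition on $\gb$. If $q_\gb\le\gamma/32$, then $X^\circ\le\gamma/32$. Otherwise, for large $C$, we have $q_\gb\ge1/\Delta$, and \eqref{eq:rho} gives $\rho\log(e/q_\gb)\le\Psi^{-1/2}\log(e\Delta)\le c_0$. By Lemma~\ref{lem:gauss}, except with probability $e^{-\Psi/8}$ over $\gb'$,
\[
\tfrac14U_\gb(\gb')+2U_\gb(-\gb')\ge\sqrt{2U_\gb(\gb')U_\gb(-\gb')}\ge q_\gb,
\]
and so $X^\circ\le0$. In both cases $\Pr[X^\circ>\gamma/32]\le e^{-\Psi/8}$. Let $\psi$ be zero below $\gamma/32$, one above $\gamma/16$, and linear in between. Then $\Pr[X\ge\gamma/16]\le\E\psi(X)=\E\psi(X^\circ)+o(1)$, which proves \eqref{eq:sound}.

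\textbf{Step 5: An unsatisfiable formula gives (ii).} Fix $\ab\in[0,1]^n$. A type with $X<\gamma/16$ has utility below $-\Delta\gamma/64$. Lemma~\ref{lem:tables}, \eqref{eq:gamma} and \eqref{eq:sound} give
\[
F(\ab)\le\tau+e^{-\Psi/8}+o(1)+e^{-\Psi/3840}\le e^{-\Psi/4000}
\]
for large $C$ and small $\tau$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:log}}

\textbf{Step 1: The instance.} Let $J=\lfloor(\log_2\Delta)/25\rfloor$, $p=2^{-8J}$, and $\varepsilon_j=4^{-j}$ for $j\in[J]$. Apply Lemma~\ref{lem:tables} with a small $\tau\le p^{5/2}$ that depends only on $\Delta$. Draw $\omega\in\{0,\dots,J\}^L$ with independent coordinates, where $\Pr[\omega_r=j]=\varepsilon_j$ for $j\ge1$. Define $\zb^{(j)}\in[0,1]^L$ by $z_r^{(j)}=(p/\varepsilon_j)\mathbb I\{\omega_r=j\}$, and put
\[
M=\frac2pf_v(p\oneb),\qquad Y_j=\frac{2\varepsilon_j}pf_v(\zb^{(j)}).
\]
For each pair $(v,\omega)$, add $J$ new binary attributes $A_1,\dots,A_J$. A customer type is a triple $(v,\omega,i)$ with independent components, where $i$ is uniform on $[J]$. Its utility is $8\cdot4^J\sqrt\Delta\,X_i$, where
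\[
X_i=(A_i-Y_i)-\sum_{j>i}(A_j-Y_j)+\frac{\varepsilon_i}4(2M-1).
\]
The coefficients of the attributes in $X_i$ have absolute sum at most $J+1/p\le2/p$. The utility range is thus at most $16\cdot2^{10J}\sqrt\Delta\le16\Delta^{9/10}\le\Delta$.

\textbf{Step 2: Satisfiable formulas.} Use the product from Lemma~\ref{lem:tables}. Whenever \eqref{eq:dict} holds, set $A_j=\mathbb I\{\omega_r=j\}$. Then $|M-1|\le2\tau/p$ and $|Y_j-A_j|\le2\varepsilon_j\tau/p$, so $X_i\ge\varepsilon_i/4-2\tau/p$ for all $\omega$ and $i$. For small $\tau$, the utility is at least $\frac32\sqrt\Delta$, and
\[
F^*\ge1-\tau-e^{-3\sqrt\Delta/2}\ge1-e^{-\sqrt\Delta}.
\]

\textbf{Step 3: Unsatisfiable formulas.} Fix a binary product and a $\tau$-regular $f=f_v$. Let $q=f(p\oneb)$ and $W_h=\sum_{|S|=h}\hat f(S)^2$, so that $\sum_hW_h\le q$. Under independent bits of mean $p$, the linear part $f^{=1}$ of $f$ has fourth moment at most $3W_1^2+\tau W_1/p$. H\"older's inequality gives
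\[
W_1=\E[f\,f^{=1}]\le q^{3/4}(3W_1^2+\tau W_1/p)^{1/4}.
\]
So either $W_1\le\tau/p\le p^{3/2}$ or $W_1\le2q^{3/2}$. In both cases $W_1\le2(q+p)^{3/2}$.

The coordinates of $\zb^{(j)}$ are independent, with mean $p$ and variance at most $(p/\varepsilon_j)p(1-p)$. Also $p/\varepsilon_j\le2^{-6J}$. Hence $f(\zb^{(j)})$ has mean $q$ and variance at most
\[
2^{-6J}W_1+2^{-12J}q\le3\cdot4^{-J}(q+p)^2 .
\]
By Chebyshev's inequality, $|f(\zb^{(j)})-q|\le(q+p)/24$ holds for all $j$, except with probability $1728J4^{-J}\le1/J$. When it holds, $|Y_j-\varepsilon_jM|\le\varepsilon_j(M+2)/24$ for all $j$. Since $\sum_{j>i}\varepsilon_j\le\varepsilon_i/3$ and $M\ge0$,
\[
X_i\le A_i-\sum_{j>i}A_j+\varepsilon_i\left(-\frac{2M}3+\frac{M+2}{18}+\frac{2M-1}4\right)\le A_i-\sum_{j>i}A_j-\frac{\varepsilon_i}8 .
\]
The quantity $A_i-\sum_{j>i}A_j$ is positive only if $i$ is the largest index with $A_i=1$. Every other $i$ has utility at most $-\sqrt\Delta$. The share of the product is therefore at most $\tau+1/J+1/J+e^{-\sqrt\Delta}\le3/J$. \hfill$\square$

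\medskip
A recent preprint announces Fact~\ref{fact:games} with value exactly 1 in the first case (OpenAI 2026b). With that version, all of the inequalities $X_i\ge0$ hold in Step 2. The same proof then shows that it is NP-hard to satisfy any fixed positive fraction of a feasible weighted system of linear inequalities in binary variables.

\subsection{Proof of Theorem~\ref{thm:alg}}

We repeatedly use the inequality $\sigma(u-D)\ge e^{-D}\sigma(u)$ for $D\ge0$. Write $\Psi=\Psi(Z,\Delta)$.

\textbf{Step 1: A target for each type.} Fix $k$ with $x=x_k>0$, and put $\cb=\yb_k/x\in[0,1]^n$. Constraint \eqref{eq:persp} says that $x\le\sigma(u_k(\cb))<1$. Taking two Schur complements in \eqref{eq:psd} gives
\[
(\cb-\ab)(\cb-\ab)^\top\preceq\frac{1-x}x\,\Vb\Vb^\top .
\]
Hence $\cb=\ab+\Vb\hb$ for some $\hb$ with $\|\hb\|^2\le(1-x)/x$. Also, $a_i-c_i=(a_i-y_{k,i})-(1-x)c_i$, so \eqref{eq:mc} gives $|a_i-c_i|\le1-x$.

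\textbf{Step 2: The cost of clipping near the target.} Let $\delta_i=\min\{c_i,1-c_i\}$. Then $a_i(1-a_i)\le\delta_i+1-x$. Write $(\Vb\gb)_i=\sqrt{a_i(1-a_i)}\,N_i$, with $N_i$ standard normal. Clipping moves the $i$th coordinate of $\cb+\eta\Vb\gb$ by at most
\[
\Bigl(\eta\sqrt{1-x}\,|N_i|+\eta\sqrt{\delta_i}\,|N_i|-\delta_i\Bigr)_+\le\eta\sqrt{1-x}\,|N_i|+\frac{\eta^2N_i^2}4 .
\]
Put $D_k=4\Delta\eta\sqrt{1-x}+\Delta\eta^2$. The absolute change in $u_k$ caused by clipping has mean at most $D_k/4$, so it exceeds $D_k$ with probability at most $1/4$. Moreover, $\betab_k^\top\Vb\gb\ge0$ with probability at least $1/2$. Define the set
\[
\mathcal E=\{\zb:\ u_k(\clip(\ab+\eta\Vb\zb))\ge u_k(\cb)-D_k\}.
\]
We have shown that $\Pr[\gb+\hb/\eta\in\mathcal E]\ge1/4$.

\textbf{Step 3: The cost of reaching the target.} A change of measure and the Cauchy--Schwarz inequality give
\[
\frac14\le\E\Bigl[\mathbb I\{\gb\in\mathcal E\}\,e^{\hb^\top\gb/\eta-\|\hb\|^2/(2\eta^2)}\Bigr]\le\Pr[\gb\in\mathcal E]^{1/2}\,e^{\|\hb\|^2/(2\eta^2)} .
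\]
Consequently,
\[
\E\,\sigma(u_k(\tilde\ab))\ge\frac{x_k}{16}\exp\left(-\frac{1-x_k}{x_k\eta^2}-D_k\right).
\]

\textbf{Step 4: Averaging over types.} Give the types with $x_k>0$ the probabilities $\lambda_kx_k/Z$. The mean of $(1-x_k)/x_k$ is then at most $(1-Z)/Z$. The mean of $\sqrt{1-x_k}$ is at most $(1-\sum_k\lambda_kx_k^2/Z)^{1/2}\le\sqrt{1-Z}$. By Jensen's inequality and the choice of $\eta$,
\[
\E F(\tilde\ab)\ge\frac Z{16}\exp\left(-\frac{1-Z}{Z\eta^2}-4\Delta\eta\sqrt{1-Z}-\Delta\eta^2\right)=\frac Z{16}\,e^{-5\Psi-\Delta\eta^2}.
\]
Let $T=\Delta Z(1-Z)$. Then $(\Delta\eta^2)^3=\Psi^3/T=T/Z^3$ and $\Psi^3=\Delta^3(1-Z)^3/T$. There are three cases.
\begin{itemize}
\item If $T\ge1$, then $\Delta\eta^2\le\Psi$.
\item If $T<1$ and $Z\ge1/2$, then $\Delta\eta^2\le2$.
\item If $T<1$ and $Z<1/2$, then $\Psi>\Delta/2$. Since $u_k(\tilde\ab)\ge u_k(\cb)-\Delta$ always holds, $F(\tilde\ab)\ge Ze^{-\Delta}\ge Ze^{-2\Psi}$.
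\end{itemize}
In every case, $\E F(\tilde\ab)\ge Ze^{-6\Psi}/(16e^2)$.

\textbf{Step 5: Binary digits.} The point $\sum_j2^j\ab^{(j)}/(2^m-1)$ is a convex combination of the $m$ products. Each of its coordinates is within $1/(2^m-1)\le1/\Delta$ of the corresponding coordinate of $\tilde\ab$. So for every $k$ there is a $j$ with $u_k(\ab^{(j)})\ge u_k(\tilde\ab)-1$. It follows that $\sum_jF(\ab^{(j)})\ge F(\tilde\ab)/e$, and the best of the $m$ products has share at least $F(\tilde\ab)/(em)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gap}}

We first recall the content of the relaxation of \mRPT. It has variables $a_i$, $b_{i,j}$, $x_k$, $y_{k,i}$ and $z_{k,i,j}$, which represent the means of $a_i$, $a_ia_j$, $I_k$, $a_iI_k$ and $a_ia_jI_k$, where $I_k$ is the purchase indicator. Its linear constraints say that these numbers define a probability distribution on each triple $(a_i,a_j,I_k)$. Its cone constraints say that
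\[
\Pr[I_k=1\mid\mathcal C]\le\sigma\bigl(\E[u_k\mid I_k=1,\ \mathcal C]\bigr)
\]
whenever $\mathcal C$ is the sure event or fixes one attribute.

Let $t=(1-s)/2$. Take equally weighted types $\xi\in\{-1,1\}^n$ with
\[
u_\xi(\ab)=\frac\Delta n\sum_{i=1}^n\xi_i\left(a_i-\frac12\right)-\frac{\Delta t}4 .
\]
All binary products have the same share. As $n\to\infty$, it tends to $\sigma(-\Delta t/4)<e^{-\Delta(1-s)/8}$.

For $i\ne j$, set
\[
a_i=\tfrac12,\quad b_{i,j}=\tfrac14,\quad x_\xi=s,\quad y_{\xi,i}=\tfrac s2(1+t\xi_i),\quad z_{\xi,i,j}=\tfrac s4(1+t\xi_i)(1+t\xi_j),
\]
with $b_{i,i}=a_i$ and $z_{\xi,i,i}=y_{\xi,i}$. Each value of $(a_i,a_j)$ has probability $1/4$, of which $s(1\pm t)(1\pm t)/4$ is assigned to a purchase. Since $s(1+t)^2\le e^{-2t}e^{2t}=1$, the linear constraints hold. In each cone constraint, the left side is at most $s(1+t)\le\sqrt s$, and the conditional utility is at least $\Delta t/4-\Delta/n$. By hypothesis, the cone constraints hold for large $n$. This solution has value $s$. \hfill$\square$

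\subsection{Proof of Corollary~\ref{cor}}

\textbf{Lower bounds.} Fix $s$, $\Delta$ and a small $\delta>0$. Truncating the intercepts to absolute value at most $T=\lceil\Delta+\log(1/\delta)\rceil$ changes every share by at most $\delta$. After truncation, consider the point
\[
\ab=\oneb/2,\qquad\Bb=(\mathbf I+\oneb\oneb^\top)/4,\qquad x_k=\sigma(-T-\Delta)/2,\qquad\yb_k=x_k\oneb/2 .
\]
Within the subspace $B_{i,i}=a_i$, the feasible region of \mSDP{} contains a ball of inverse-polynomial radius about this point. The ellipsoid method therefore finds a feasible solution of value at least $s-2\delta$ in polynomial time. The bound in Theorem~\ref{thm:alg} is continuous and increasing in $Z$. Since $16e^3<400$, taking $\delta$ and the rounding errors small enough gives
\[
\alpha(s,\Delta)\ge\frac{s\,e^{-6\Psi(s,\Delta)}}{400\lceil\log_2(\Delta+2)\rceil}.
\]
In the second range of the corollary, $\Psi\ge C^{2/3}(\log\Delta)^2$, so this is at least $e^{-7\Psi}$. In the third range, $\Psi\le2$, so it is $\Omega(1/\log\Delta)$. In the first range, every product has share at least $se^{-\Delta}$.

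\textbf{Upper bounds.} Suppose that an algorithm guaranteed more than the share in the second case of Theorem~\ref{thm:hard} or Theorem~\ref{thm:log}. Running it repeatedly and evaluating its outputs would decide 3SAT with bounded error. This proves the upper bounds in the second and third ranges.

For $s\le1/\Delta$, take the instances of Theorem~\ref{thm:hard} for the share $1/\Delta$, for which $\Psi\ge\Delta/2$. Multiply their weights by $s\Delta$. Give the remaining weight to a type with zero partworths and purchase probability at most $se^{-\Delta}$. The optimal share is then either at least $s$, or at most $s\Delta e^{-\Delta/8000}+se^{-\Delta}=se^{-\Omega(\Delta)}$. \hfill$\square$

\end{document}
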